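# Supermodularity of the output entropy of antidegradable quantum Gaussian channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a linear inequality among the entropies that four phase-covariant quantum Gaussian channels produce from the same input. Each channel corresponds to an interval of noise variances. We show that a normalized output entropy is supermodular on two intersecting intervals whenever their union corresponds to an antidegradable channel. This holds for any number of modes and any input with finite average energy, with equality on all products of thermal states. When the union is a quantum-limited attenuator, the condition is a transmissivity of at most 1/2, and error-correcting codes show that this threshold is exact.

Up to this threshold, we deduce a lower bound to the output entropy of the attenuator in terms of the input entropy and the output entropy of an entanglement breaking channel. It improves on the optimal bound in terms of the input entropy alone. We also deduce a strengthening of the Berezin–Lieb lower bound to the entropy of finite-energy mixtures of coherent states, which is exact at every temperature. We apply it to bound the Holevo information of coherent-state constellations with classical mutual informations.

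## I. Introduction

Quantum Gaussian channels describe the loss, the amplification and the thermal noise of optical signals, and their communication rates are governed by their output entropies [1]. Motivated by broadcast communication, Guha, Shapiro and Erkmen conjectured that thermal states minimize the output entropy at fixed input entropy [2]. The one-mode case was proven in [3]. De Palma [4] proved the multi-mode case for the entanglement breaking channels. He then used the heat flow to transfer this result to the other channels, improving on the quantum Entropy Power Inequality [5], [6]. Two recent preprints prove the multi-mode conjecture for all the attenuators [7] and for the additive noise channels [8].

The transfer of [4] is not exact, even on thermal inputs. We ask whether an exact transfer exists, in a strong sense: *can the output entropy of an attenuator be bounded by that of an entanglement breaking channel acting on the same input, with equality at every temperature?* The bounds of [7], [8] do not address this question, since they depend on the input only through its entropy.

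We prove that the answer is yes for the quantum-limited attenuator $\mathcal E_\eta$ with $\eta\le1/2$. For any $n$-mode state $\rho$ with finite average energy (Corollary 7),

$$
S(\mathcal E_\eta(\rho))\ge\eta\,S(\rho)+(1-\eta)\,S\big(\tilde{\mathcal A}_{1/(1-\eta)}(\rho)\big)-n\,h_2(\eta), \tag{1}
$$

where $\tilde{\mathcal A}_\kappa$ is the quantum-limited phase contravariant channel and $h_2$ is the binary entropy. The right-hand side is never smaller than the bound of [7]. It can be positive on pure inputs, and it is exact on products of thermal states with different temperatures.

Inequality (1) is a limiting case of our main result, a supermodularity inequality among four channels that applies to every antidegradable phase-covariant Gaussian channel (Theorem 6). For the quantum-limited attenuator, the four-channel inequality fails at every $1/2<\eta<1$ (Theorem 10). We do not know whether the limiting case (1) holds for all inputs when $\eta>1/2$.

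Iterating Theorem 6 connects quantum and classical entropies. Let $Z$ be a random vector in $\mathbb C^n$ with finite second moment, and let $G$ be an independent standard complex Gaussian vector. The Berezin–Lieb inequalities [9], [10] place the entropy of the mixture of coherent states $\mathbb E|Z\rangle\langle Z|$ between the differential entropies $h(Z)$ and $h(Z+G)$. Neither is exact on thermal states. We prove (Theorem 11)

$$
S\big(\mathbb E|Z\rangle\langle Z|\big)\ge\int_0^1h(Z+\sqrt t\,G)\,dt , \tag{2}
$$

with equality for every circularly symmetric Gaussian $Z$. As a consequence, the gap of a finite-energy coherent-state constellation to the Holevo capacity is at most an average of its gaps to the Shannon capacity on classical Gaussian channels (Corollary 13).

We follow the approach to entropy inequalities through the Fisher information, brought to the quantum setting in [5]. We use the variational description of monotone metrics [11], [12], whose quadratic forms also play a central role in [7]. The closest comparison between different channels on the same input that we know of is the concavity of $\eta\mapsto S(\mathcal E_\eta(\rho))$ [13], which is strict on thermal states of nonzero temperature. Our new ingredient is an operator inequality (Lemma 3) that compares different metrics at different transmissivities.

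Section II introduces the channels and Section III recalls the known bounds. Section IV develops the properties of the Fisher information. Section V proves the main inequality, and Section VI constructs the counterexamples. Sections VII and VIII contain the applications, and Section IX concludes.

## II. Quantum Gaussian channels

We consider $n$ modes with ladder operators $a_1,\dots,a_n$ and number operator $\hat N=\sum_ia_i^\dagger a_i$. Finite average energy means $\operatorname{Tr}\rho\hat N<\infty$. The one-mode thermal state $\omega_E$ with $E$ average photons has entropy

$$
g(E)=(E+1)\ln(E+1)-E\ln E=\int_0^1\ln\big(e(E+t)\big)\,dt. \tag{3}
$$

If $\rho$ and $\sigma$ have average energy at most $nE$ and $\frac12\|\rho-\sigma\|_1\le\lambda\le\frac12$, then [1], [14, Lemma 15]

$$
S(\rho)\le n\,g(E),\qquad |S(\rho)-S(\sigma)|\le2\lambda\,n\,g(E/\lambda)+h_2(\lambda). \tag{4}
$$

For $\xi\in\mathbb C^n$, let $W(\xi)=e^{\xi\cdot a^\dagger}e^{-\bar\xi\cdot a}$. This operator is $e^{|\xi|^2/2}$ times a displacement operator, hence it is bounded. For $0\le x<y$ and $y\ge1$ we define the channel $\Phi_{x,y}$ through its adjoint:

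$$
\Phi_{x,y}^\dagger\big(W(\sqrt{y-x}\,\xi)\big)=e^{-x|\xi|^2}\,W(\xi). \tag{5}
$$

It acts independently and identically on the modes, and we omit the tensor powers. Its gain is $1/(y-x)$, and it sends the average energy per mode $E$ to $(E+x)/(y-x)$. Up to a phase rotation, every one-mode phase-covariant Gaussian channel with nonzero gain has this form.

The quantum-limited attenuator, the quantum-limited amplifier and the additive noise channel are

$$
\mathcal E_\eta=\Phi_{0,1/\eta},\qquad\mathcal A_\kappa=\Phi_{1-1/\kappa,1},\qquad\mathcal N_E=\Phi_{E,E+1}.
$$

The phase contravariant channel $\tilde{\mathcal A}_\kappa$ is the complementary channel of $\mathcal A_\kappa$. It equals $\Phi_{1,\kappa/(\kappa-1)}$ followed by the transposition, which does not change the entropy. The channel $\Phi_{x,y}$ is entanglement breaking if and only if $x\ge1$ [1], and antidegradable if and only if $x+y\ge2$ [15].

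From (5), for $x\le x'<y\le y'$,

$$
\Phi_{x,y'}=\mathcal E_{\frac{y-x}{y'-x}}\circ\Phi_{x,y},\qquad
\Phi_{x',y}=\mathcal A_{\frac{y-x}{y-x'}}\circ\Phi_{x,y},\qquad
\Phi_{x,y}\circ\mathcal N_E=\Phi_{x+E,y+E}. \tag{6}
$$

For a random vector $Z$ in $\mathbb C^n$, we write $\rho_Z=\mathbb E|Z\rangle\langle Z|$ for the corresponding mixture of coherent states. Densities and differential entropies refer to the measure $d^{2n}z/\pi^n$. The vector $G$ has density $e^{-|z|^2}$ and is independent of everything else, so $h(\sqrt t\,G)=n\ln(et)$. Again from (5),

$$
\Phi_{x,y}(\rho_Z)=\rho_{(Z+\sqrt x\,G)/\sqrt{y-x}}. \tag{7}
$$

Our object of study is the *normalized output entropy*

$$
\Sigma_\rho(x,y)=(y-x)\,H_\rho(x,y),\qquad H_\rho(x,y)=S(\Phi_{x,y}(\rho))+n\ln(y-x),
$$

with $\Sigma_\rho(y,y)=0$. By (4), it is continuous in $\rho$ on sets of bounded average energy. It is also continuous in $(x,y)$ on $\{0\le x\le y,\ y\ge1\}$. On the diagonal, this follows because $0\le S(\Phi_{x,y}(\rho))\le n\,g\big(\frac{E+x}{y-x}\big)$ grows at most logarithmically.

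We call *generalized thermal* the states obtained from a product $\omega_{E_1}\otimes\dots\otimes\omega_{E_n}$ with a passive Gaussian unitary and a displacement. These unitaries do not change $\Sigma_\rho$, hence for such states (3) gives

$$
\Sigma_\rho(x,y)=\sum_{i=1}^n\int_x^y\ln\big(e(E_i+t)\big)\,dt. \tag{8}
$$

Thus on generalized thermal states $\Sigma_\rho$ is an additive function of the interval $[x,y]$.

## III. The known lower bounds

Let $N_\rho=g^{-1}(S(\rho)/n)$, so that $\omega_{N_\rho}^{\otimes n}$ has the same entropy as $\rho$.

**Theorem 1** ([4], [7], [8]). *Any $n$-mode state $\rho$ with finite average energy satisfies*

$$
S(\Phi_{x,y}(\rho))\ge n\,g\left(\frac{N_\rho+x}{y-x}\right)
$$

*if $x\ge1$ [4], if $y-x>1$ [7], or if $y-x=1$ [8].*

This is the best possible bound in terms of $S(\rho)$, since $\omega_{N_\rho}^{\otimes n}$ attains it. We use it only for comparison. The next result enters the proof of Theorem 11.

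**Theorem 2** (Berezin–Lieb [9], [10]). *If $Z$ has a bounded density and finite second moment, then $S(\rho_Z)\ge h(Z)$.*

## IV. The Fisher information under strong attenuation

We fix finitely many $c_\alpha\in\mathbb C$ and $\xi_\alpha\in\mathbb C^n$, and define for $t\ge1$ and $0\le u\le t$

$$
Y_t=\sum_\alpha c_\alpha W(\sqrt t\,\xi_\alpha),\qquad
q_u(t)=\mathcal E_{1/t}^\dagger\left(\Big(1-\frac ut\Big)Y_t^\dagger Y_t+\frac ut\,Y_tY_t^\dagger\right).
$$

The Kadison–Schwarz inequality compares these operators at fixed $u/t$. We need to compare them at fixed $u$.

**Lemma 3.** *If $1\le t\le t'$, $t'\ge2$ and $0\le u\le t$, then $q_u(t)\le q_u(t')$.*

*Proof.* Let $w_{\alpha\beta}=\bar\xi_\alpha\cdot\xi_\beta$. The commutation relations give

$$
W(\xi)W(\zeta)^\dagger=e^{\bar\xi\cdot\zeta}\,W(\xi-\zeta),\qquad W(\zeta)^\dagger W(\xi)=e^{\xi\cdot\bar\zeta}\,W(\xi-\zeta).
$$

Therefore

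$$
\begin{aligned}
P(t)&:=\mathcal E_{1/t}^\dagger(Y_tY_t^\dagger)=\sum_{\alpha,\beta}c_\alpha\bar c_\beta\,e^{t\,w_{\alpha\beta}}\,W(\xi_\alpha-\xi_\beta),\\
Q(t)&:=\mathcal E_{1/t}^\dagger(Y_t^\dagger Y_t)=\sum_{\alpha,\beta}c_\alpha\bar c_\beta\,e^{t\,\bar w_{\alpha\beta}}\,W(\xi_\alpha-\xi_\beta).
\end{aligned}
$$

The right-hand sides are entire functions of $t$, and $P(0)=Q(0)$.

We expand $P(t)=\sum_k(t-1)^kP_k$ and $Q(t)=\sum_k(t-1)^kQ_k$. All the coefficients are positive operators. Indeed,

$$
k!\,P_k=\sum_{i_1,\dots,i_k}X_{i_1\dots i_k}X_{i_1\dots i_k}^\dagger,\qquad X_{i_1\dots i_k}=\sum_\alpha c_\alpha\,\bar\xi_{\alpha,i_1}\cdots\bar\xi_{\alpha,i_k}\,W(\xi_\alpha).
$$

Likewise, $k!\,Q_k$ is the sum of the operators $X^\dagger X$, with the factors $\bar\xi_{\alpha,i}$ replaced by $\xi_{\alpha,i}$.

Using $P(0)=Q(0)$, we can write

$$
q_u(t)=P(0)+\sum_{k\ge1}d_k(t)\big[(t-u)Q_k+uP_k\big],\qquad d_k(t)=\frac{(t-1)^k-(-1)^k}{t}.
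$$

It follows that

$$
q_u(t')-q_u(t)=\sum_{k\ge1}\big(d_k(t')-d_k(t)\big)\big[(t-u)Q_k+uP_k\big]+(t'-t)\sum_{k\ge1}d_k(t')\,Q_k .
$$

It remains to check that $d_k(t')\ge\max\{d_k(t),0\}$. The number $d_k(t)$ is the slope of the chord of $v\mapsto v^k$ between $-1$ and $t-1$.

- For even $k$, it increases with $t$ by convexity, and it vanishes at $t=2$.
- For odd $k$, it equals $(v^k+1)/(v+1)$ with $v=t-1$. This function is at most $1$ on $[0,1]$, equals $1$ at $v=1$, and is nondecreasing on $[1,\infty)$.

The claim follows in both cases. ∎

For $0<s<1$ and a state $\rho$ with finite average energy, we define the *Fisher information*

$$
J_s(\rho)=\sum_{i=1}^n\sup_Y\Big\{2\operatorname{Re}\operatorname{Tr}\big(Y^\dagger[\rho,a_i]\big)-\operatorname{Tr}\rho\big((1-s)Y^\dagger Y+sYY^\dagger\big)\Big\}, \tag{9}
$$

where $Y$ runs over the bounded operators. The commutator $[\rho,a_i]$ is trace class, so the expression in braces is strong-∗ continuous on bounded sets. The span of the $W(\xi)$ is an irreducible ∗-algebra. By Kaplansky's density theorem, we can restrict the supremum to this span.

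Let $\rho=\sum_pr_p|p\rangle\langle p|$ be faithful. Optimizing each matrix element of $Y$ in the eigenbasis of $\rho$ gives

$$
J_s(\rho)=\sum_{p,q}m_{pq}\,\frac{(r_q-r_p)^2}{(1-s)r_p+s\,r_q},\qquad m_{pq}=\sum_i|\langle q|a_i|p\rangle|^2. \tag{10}
$$

For example $J_s(\omega_E)=1/(E+s)$, so the next inequality is saturated by all thermal states.

**Lemma 4.** *Let $\sigma$ have finite average energy. If $1\le t\le t'$, $t'\ge2$ and $0<u<t$, then*

$$
\frac1{t'}\,J_{u/t'}\big(\mathcal E_{1/t'}(\sigma)\big)\le\frac1t\,J_{u/t}\big(\mathcal E_{1/t}(\sigma)\big).
$$

*Proof.* From $[a_i,W(\xi)^\dagger]=-\xi_iW(\xi)^\dagger$ and (5),

$$
\operatorname{Tr}\big(Y_t^\dagger[\mathcal E_{1/t}(\sigma),a_i]\big)=\sqrt t\,\operatorname{Tr}\big(Y_1^\dagger[\sigma,a_i]\big).
$$

Writing $Y=\sqrt t\,Y_t$ in (9), we get

$$
\frac1t\,J_{u/t}\big(\mathcal E_{1/t}(\sigma)\big)=\sum_i\sup_{\{c_\alpha,\xi_\alpha\}}\Big\{2\operatorname{Re}\operatorname{Tr}\big(Y_1^\dagger[\sigma,a_i]\big)-\operatorname{Tr}\sigma\,q_u(t)\Big\}.
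$$

Only $q_u(t)$ depends on $t$, and Lemma 3 applies. ∎

We now relate $J_s$ to the derivatives of the entropy. We call $\rho$ *regular* if it is supported on the span of finitely many Fock states and $\rho\ge\epsilon\,\omega_0^{\otimes n}$ for some $\epsilon>0$. Any state with finite average energy is a trace-norm limit of regular states with bounded average energy.

**Lemma 5** (de Bruijn identities). *Let $\rho$ be regular and $\rho_{x,y}=\Phi_{x,y}(\rho)$. Then $H_\rho$ is locally Lipschitz on $\Omega=\{0<x<y,\ y>1\}$. Each of the identities*

$$
\partial_xH_\rho=\frac1{y-x}\int_0^1(1-s)\,J_s(\rho_{x,y})\,ds,\qquad
\partial_yH_\rho=\frac1{y-x}\int_0^1s\,J_s(\rho_{x,y})\,ds
$$

*holds wherever its left-hand side exists, and both integrals are finite on $\Omega$.*

*Proof.* **Regularity.** We have $\rho_{x,y}=\mathcal A_{y/(y-x)}(\mathcal E_{1/y}(\rho))$, where $\mathcal E_{1/y}(\rho)$ is a finite matrix that depends smoothly on $y$. In the Fock basis of one mode,

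$$
\mathcal A_\kappa(|j\rangle\langle k|)=\kappa^{-1-\frac{j+k}2}\sum_{l\ge0}\sqrt{\tbinom{j+l}{l}\tbinom{k+l}{l}}\,\Big(1-\frac1\kappa\Big)^l\,|j+l\rangle\langle k+l|. \tag{11}
$$

Hence $(\hat N+1)^k\rho_{x,y}(\hat N+1)^k$ is continuously differentiable in trace norm on $\Omega$ for every $k$.

Moreover, $\rho_{x,y}\ge\epsilon\,\omega_{x/(y-x)}^{\otimes n}$. Since the logarithm is operator monotone, $K_{x,y}=-\ln\rho_{x,y}$ satisfies

$$
0\le K_{x,y}\le L\,(\hat N+1) \tag{12}
$$

as quadratic forms, with $L$ locally uniform on $\Omega$. So $\operatorname{Tr}XK_{x,y}$ is defined and bounded by $L\|(\hat N+1)^{1/2}X(\hat N+1)^{1/2}\|_1$ whenever this norm is finite.

The positivity of the relative entropy gives

$$
S(\rho_{x',y'})-S(\rho_{x,y})\le\operatorname{Tr}\big[(\rho_{x',y'}-\rho_{x,y})K_{x,y}\big].
$$

Exchanging the two points shows that the entropy is locally Lipschitz. Taking increments of both signs shows that a partial derivative of the entropy, where it exists, equals $\operatorname{Tr}[(\partial\rho_{x,y})K_{x,y}]$.

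**Computation.** By (6), the derivatives of $\rho_{x,y}$ are given by the generators of the attenuator and of the amplifier:

$$
\begin{aligned}
(y-x)\,\partial_y\rho_{x,y}&=\sum_i\Big(a_i\rho_{x,y}a_i^\dagger-\tfrac12\{a_i^\dagger a_i,\rho_{x,y}\}\Big),\\
(y-x)\,\partial_x\rho_{x,y}&=\sum_i\Big(a_i^\dagger\rho_{x,y}a_i-\tfrac12\{a_ia_i^\dagger,\rho_{x,y}\}\Big).
\end{aligned}
$$

We use the notation of (10) for $\rho_{x,y}$. By (12) and the Cauchy–Schwarz inequality, the series $\sum_{p,q}m_{pq}(r_p+r_q)|\ln(r_pr_q)|$ is bounded by a multiple of $\operatorname{Tr}\rho_{x,y}(\hat N+n+1)^2<\infty$. We can then evaluate the traces in the eigenbasis:

$$
(y-x)\,\partial_yS=\sum_{p,q}m_{pq}\,r_p\ln\frac{r_p}{r_q},\qquad
(y-x)\,\partial_xS=\sum_{p,q}m_{pq}\,r_q\ln\frac{r_q}{r_p}.
$$

The commutation relations give $\sum_{p,q}m_{pq}(r_q-r_p)=n$. Finally,

$$
\int_0^1\frac{s\,(r_q-r_p)^2\,ds}{(1-s)r_p+s\,r_q}=r_p\ln\frac{r_p}{r_q}+r_q-r_p,
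$$

and the same holds with $s$ replaced by $1-s$ in the numerator and $p,q$ exchanged on the right. Summing with weights $m_{pq}$ proves the claim. ∎

Since $J_s\ge0$, Lemma 5 and continuity show that $H_\rho$ is nondecreasing in each argument for any $\rho$ with finite average energy.

## V. The new inequality between output entropies

In the following theorem, $[x,y']$ and $[x',y]$ are the union and the intersection of the intervals $[x,y]$ and $[x',y']$.

**Theorem 6** (supermodularity). *Let $0\le x\le x'\le y\le y'$ with $y\ge1$. Suppose that $x+y'\ge2$, which for $x<y'$ means that $\Phi_{x,y'}$ is antidegradable. Then, for any $n$ and any $n$-mode state $\rho$ with finite average energy,*

$$
\Sigma_\rho(x,y')+\Sigma_\rho(x',y)\ge\Sigma_\rho(x,y)+\Sigma_\rho(x',y'). \tag{13}
$$

*In particular, for $x'=y$,*

$$
\Sigma_\rho(x,y')\ge\Sigma_\rho(x,y)+\Sigma_\rho(y,y'). \tag{14}
$$

*Equality holds for all generalized thermal states.*

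*Proof.* The statement on equality follows from (8). By continuity, it suffices to prove (13) for regular $\rho$, $0<x<x'<y<y'$ and $y>1$.

We fix $v\in[x,x']$ and set $\ell=y-v$, $\ell'=y'-v$ and

$$
j(u,t)=\frac1t\,J_{u/t}\big(\Phi_{v,v+t}(\rho)\big),\qquad\ell\le t\le\ell',\quad0<u<t.
$$

Let $\ell_0=\min\{\ell,\ell'/2\}$. The hypothesis $x+y'\ge2$ gives

$$
v+\ell_0=\min\Big\{y,\frac{v+y'}2\Big\}\ge1,
$$

so $\sigma=\Phi_{v,v+\ell_0}(\rho)$ is a state. By (6), $\Phi_{v,v+t}(\rho)=\mathcal E_{\ell_0/t}(\sigma)$. Since $\ell'/\ell_0\ge2$, Lemma 4 with the parameters $u/\ell_0$, $t/\ell_0$ and $\ell'/\ell_0$ gives

$$
j(u,t)\ge j(u,\ell'). \tag{15}
$$

By the second identity of Lemma 5,

$$
H_\rho(v,y')-H_\rho(v,y)=\int_\ell^{\ell'}\frac{dt}{t^2}\int_0^tu\,j(u,t)\,du.
$$

By the first, for almost every $v$,

$$
\partial_v\Sigma_\rho(v,y)=-H_\rho(v,y)+\int_0^\ell\Big(1-\frac u\ell\Big)j(u,\ell)\,du,
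$$

and likewise with $y',\ell'$ in place of $y,\ell$. Therefore

$$
\begin{aligned}
\partial_v\big[\Sigma_\rho(v,y)-\Sigma_\rho(v,y')\big]
={}&\int_\ell^{\ell'}\frac{dt}{t^2}\int_0^tu\,j(u,t)\,du+\int_0^\ell\Big(1-\frac u\ell\Big)j(u,\ell)\,du\\
&-\int_0^{\ell'}\Big(1-\frac u{\ell'}\Big)j(u,\ell')\,du .
\end{aligned}
$$

We apply (15) to the first two terms. For $0<u<\ell'$, the total weight that they give to $j(u,\ell')$ is

$$
u\left(\frac1{\max\{u,\ell\}}-\frac1{\ell'}\right)+\max\Big\{1-\frac u\ell,\,0\Big\}=1-\frac u{\ell'}.
$$

This cancels the third term, hence the derivative is nonnegative. The function in brackets is Lipschitz on $[x,x']$, and integrating its derivative gives (13). ∎

**Corollary 7** (exact transfer to the attenuator). *Inequality (1) holds for any $0<\eta\le1/2$ and any $n$-mode state with finite average energy, with equality for all generalized thermal states.*

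*Proof.* We apply (14) with $x=0$, $y=1$ and $y'=1/\eta$:

$$
\frac{S(\mathcal E_\eta(\rho))-n\ln\eta}{\eta}\ge S(\rho)+\frac{1-\eta}\eta\left(S\big(\tilde{\mathcal A}_{1/(1-\eta)}(\rho)\big)+n\ln\frac{1-\eta}\eta\right).
$$

Multiplying by $\eta$ gives (1). ∎

*Remark 8 (comparison with Theorem 1).* Let $\omega=\omega_{N_\rho}^{\otimes n}$ and $\kappa=1/(1-\eta)$. Since $\omega$ saturates (1) and $S(\omega)=S(\rho)$, for $\eta\le1/2$ we have

$$
S(\mathcal E_\eta(\rho))-n\,g(\eta N_\rho)\ge(1-\eta)\Big[S(\tilde{\mathcal A}_\kappa(\rho))-S(\tilde{\mathcal A}_\kappa(\omega))\Big].
$$

The bracket is nonnegative by the entanglement breaking case of Theorem 1 [4]. So Corollary 7 and [4] give the bound of [7] for these attenuators, with an explicit remainder.

The remainder is exact on generalized thermal states, and it can be positive on pure states. For a single photon and $\eta=1/2$, Theorem 1 gives zero. By (11) and complementarity, $\tilde{\mathcal A}_2(|1\rangle\langle1|)$ has eigenvalues $(l+1)2^{-l-2}$, $l\ge0$. They are all at most $1/4$ and some are smaller, so its entropy exceeds $\ln4=S(\tilde{\mathcal A}_2(\omega_0))$.

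*Remark 9.* If $\rho=\mathcal E_{1/2}(\sigma)$, then $\Phi_{x,y}(\rho)=\Phi_{2x,2y}(\sigma)$. Theorem 6 applied to $\sigma$ then gives (13) for $\rho$ without the condition $x+y'\ge2$, and (1) for every $0<\eta<1$. By (7), this covers all the mixtures of coherent states with finite average energy.

## VI. Error-correcting codes violate the inequality above transmissivity 1/2

When $\Phi_{x,y'}$ is a quantum-limited attenuator, i.e., when $x=0$, the hypothesis of Theorem 6 is also necessary.

**Theorem 10.** *For any $1\le y<y'<2$ there exist $0<\delta<1$, $n\in\mathbb N$ and an $n$-mode state $\rho$ with finite average energy that violates (13) with $x=0$ and $x'=\delta$.*

*Proof.* For a function $F$ of two variables, let

$$
\Delta_\delta[F]=\big[F(\delta,y)-F(0,y)\big]-\big[F(\delta,y')-F(0,y')\big].
$$

We need $\Delta_\delta[\Sigma_\rho]<0$. We first obtain a violation of order $\delta\ln(1/\delta)$ with a mode on which no channel acts. We then protect this mode with a code, at a cost of order $\delta$.

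**An idle mode.** Let $\tau_{AR}$ be the two-mode state $\rho_{(G,G)}$, with $G$ a standard Gaussian in $\mathbb C$. Its marginals are $\omega_1$. The state $(\Phi_{x,t}\otimes\mathrm{id})(\tau)$ is generalized thermal, and its photon numbers $E_1,E_2$ are the eigenvalues of

$$
\begin{pmatrix}\frac{1+x}{t-x}&\frac1{\sqrt{t-x}}\\[2pt]\frac1{\sqrt{t-x}}&1\end{pmatrix}.
$$

This matrix has trace $\frac{1+t}{t-x}$ and determinant $\frac x{t-x}$. For $x\to0$ its eigenvalues are $\frac{1+t}t+O(x)$ and $\frac x{1+t}+O(x^2)$. The function

$$
F(x,t)=(t-x)\Big[S\big((\Phi_{x,t}\otimes\mathrm{id})(\tau)\big)+\ln(t-x)\Big]
$$

therefore satisfies $F(\delta,t)-F(0,t)=\frac t{1+t}\,\delta\ln\frac1\delta+O(\delta)$, and

$$
\Delta_\delta[F]=-c\,\delta\ln\frac1\delta+O(\delta),\qquad c=\frac{y'}{1+y'}-\frac y{1+y}>0. \tag{16}
$$

**The code.** Let $\Psi=\Phi_{2\epsilon,y'+\epsilon}$. We turn its one-mode version into a qubit channel by restricting the input to the span of $|0\rangle,|1\rangle$ and replacing any output outside this span with the vacuum. For $\epsilon\to0$, this channel tends to the amplitude damping channel with transmissivity $\eta=1/y'>1/2$. The coherent information of the latter on the maximally mixed state is $h_2(\frac\eta2)-h_2(\frac{1-\eta}2)>0$. We fix $0<\epsilon<1/2$ so small that the coherent information remains positive.

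By the quantum coding theorem, every rate below the coherent information is achievable with vanishing error in diamond norm [16], [17]. Hence, for some integer $M$, we can transmit $3k$ qubits through $Mk$ uses of this channel with error tending to zero as $k\to\infty$.

With probability tending to one, $\omega_1^{\otimes k}$ contains at most $2k$ photons. The corresponding subspace has dimension $\binom{3k}k\le2^{3k}$. Compressing to this subspace and encoding, we obtain channels $\mathcal V_k$ from $R^k$ to $Mk$ modes, and decoders $\mathcal D_k$, such that

$$
\big\|(\mathrm{id}\otimes\mathcal D_k\circ\Psi\circ\mathcal V_k)(\tau^{\otimes k})-\tau^{\otimes k}\big\|_1\to0. \tag{17}
$$

The outputs of $\mathcal V_k$ have at most one photon per mode, and those of $\mathcal D_k$ have at most $2k$ photons. We define

$$
\rho_k=(\mathrm{id}\otimes\mathcal N_\epsilon\circ\mathcal V_k)(\tau^{\otimes k}),\qquad\theta_k=\mathcal V_k(\omega_1^{\otimes k}).
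$$

**The output entropy.** Let $0<\delta\le\epsilon$, $x\in\{0,\delta\}$ and $t\in\{y,y'\}$. We call $B$ the first $k$ modes of $\Phi_{x,t}(\rho_k)$ and $C$ the other $Mk$ modes. By (6), $C$ is obtained from $R^k$ with the channel $\Phi_{x+\epsilon,t+\epsilon}\circ\mathcal V_k$, and $\Psi$ is a post-processing of $\Phi_{x+\epsilon,t+\epsilon}$.

By (17), from $C$ we can then produce a system $R'$ such that the trace distance between the states of $BR'$ and $BR^k$ tends to zero. The data processing inequality gives

$$
I(B:R')\le I(B:C)\le I(B:R^k).
$$

By (4), the outer terms differ by $o(k)$. Thus $S(BC)=S(BR^k)-k\,g(1)+S(C)+o(k)$, that is,

$$
\Sigma_{\rho_k}(x,t)=kF(x,t)-k(t-x)\,g(1)+\Sigma_{\theta_k}(x+\epsilon,t+\epsilon)+o(k). \tag{18}
$$

The second term is annihilated by $\Delta_\delta$.

**The cost of the code.** Writing $H=H_{\theta_k}$, we have

$$
\Sigma_{\theta_k}(\epsilon+\delta,t+\epsilon)-\Sigma_{\theta_k}(\epsilon,t+\epsilon)
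=(t-\delta)\big[H(\epsilon+\delta,t+\epsilon)-H(\epsilon,t+\epsilon)\big]-\delta\,H(\epsilon,t+\epsilon).
$$

By (4), $0\le H(\epsilon,t+\epsilon)\le Mk\,(g(2)+\ln2)$. Since $H$ is nondecreasing in both arguments, the bracket lies between $0$ and

$$
H(\epsilon+\delta,t+\epsilon+\delta)-H(\epsilon,t+\epsilon)=S\big(\mathcal N_{(\epsilon+\delta)/t}(\sigma)\big)-S\big(\mathcal N_{\epsilon/t}(\sigma)\big),
$$

where $\sigma=\mathcal E_{1/t}(\theta_k)$. The right-hand side is the Holevo information about a Gaussian displacement of $\sigma$ with variance $\delta/t$, in the presence of an independent one with variance $\epsilon/t$. The state depends only on the sum of the two displacements. By data processing, this information is at most its classical value $Mk\ln(1+\delta/\epsilon)\le Mk\delta/\epsilon$.

Together with (16) and (18), these estimates give

$$
\limsup_{k\to\infty}\frac1k\,\Delta_\delta[\Sigma_{\rho_k}]\le-c\,\delta\ln\frac1\delta+L\,\delta,
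$$

with $L$ independent of $\delta$. The claim follows by choosing first $\delta$ small and then $k$ large. ∎

Equation (16) holds for any $1\le y<y'$. It shows that (13) has no extension to entropies conditioned on a quantum memory, even for antidegradable channels.

## VII. Bound to the entropy of mixtures of coherent states

Inequality (14) allows us to split an interval into arbitrarily short ones. Short intervals correspond to channels with a large gain, whose outputs are almost classical.

**Theorem 11** (sharp Berezin–Lieb inequality). *Inequality (2) holds for any random vector $Z$ in $\mathbb C^n$ with finite second moment. It is an equality if $Z-\mathbb EZ$ is a circularly symmetric Gaussian vector with any covariance matrix.*

*Proof.* Let $f(t)=h(Z+\sqrt t\,G)$ and $nE=\mathbb E|Z|^2$. The function $f$ is nondecreasing and lies between $n\ln(et)$ and $n\ln(e(E+t))$, hence it is integrable on $(0,1)$.

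We fix an integer $k\ge2$ and set $\sigma=\rho_{\sqrt kZ}$. For $l=1,\dots,k-1$, we apply (14) with $x=0$, $y=l$ and $y'=l+1\ge2$. Summing over $l$ gives

$$
\Sigma_\sigma(0,k)\ge\sum_{l=0}^{k-1}\Sigma_\sigma(l,l+1).
$$

By (7), the left-hand side is $k\,[S(\rho_Z)+n\ln k]$, and the $l$-th term on the right is $S(\rho_{\sqrt kZ+\sqrt l\,G})$. The term with $l=0$ is nonnegative. By Theorem 2, each of the others is at least $f(l/k)+n\ln k$. Hence

$$
S(\rho_Z)\ge\frac1k\sum_{l=1}^{k-1}f(l/k)-\frac{n\ln k}k\ge\int_0^{1-1/k}f(t)\,dt-\frac{n\ln k}k,
$$

and (2) follows for $k\to\infty$. In the Gaussian case, (3) shows that both sides equal $\sum_ig(E_i)$, where the $E_i$ are the eigenvalues of the covariance matrix. ∎

The densities of $Z+\sqrt t\,G$ interpolate between the Glauber–Sudarshan, Wigner and Husimi functions of $\rho_Z$, at $t=0,\frac12,1$. Theorem 11 replaces the smallest of their entropies, which appears in Theorem 2, with their average. It also bounds output entropies for arbitrary inputs.

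**Corollary 12.** *Let $\rho$ be an $n$-mode state with finite average energy, and let $X$ be the outcome of the heterodyne measurement on $\rho$. If $1\le x<y$, then*

$$
\Sigma_\rho(x,y)\ge\int_x^yh(X+\sqrt{t-1}\,G)\,dt.
$$

*If $0\le x<1$ and $x+y\ge2$, then*

$$
\Sigma_\rho(x,y)\ge\Sigma_\rho(x,1)+\int_1^yh(X+\sqrt{t-1}\,G)\,dt.
$$

*Both bounds are exact on generalized thermal states.*

*Proof.* We have $\mathbb E\,e^{\xi\cdot\bar X-\bar\xi\cdot X}=e^{-|\xi|^2}\operatorname{Tr}\rho\,W(\xi)$. For $x\ge1$, (5) then gives $\Phi_{x,y}(\rho)=\rho_Z$ with $Z=(X+\sqrt{x-1}\,G)/\sqrt{y-x}$. The first bound is Theorem 11 after a change of variable. The second follows from the first and (14). The statement on equality follows from Theorems 6 and 11. ∎

## VIII. Bound to the rates of coherent-state constellations

A sender who transmits the coherent states $|Z\rangle$ through $\Phi_{x,y}$ can communicate at the Holevo rate

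$$
\chi(Z)=S(\Phi_{x,y}(\rho_Z))-n\,g\Big(\frac x{y-x}\Big).
$$

With at most $E$ average photons per mode, the capacity per mode is achieved by a Gaussian $Z$ [18] and equals

$$
C(E)=g\Big(\frac{E+x}{y-x}\Big)-g\Big(\frac x{y-x}\Big)=\frac1{y-x}\int_x^y\ln\Big(1+\frac Et\Big)\,dt. \tag{19}
$$

Practical transmitters use finite constellations. Lacerda, Renes and Scholz [19] bounded the resulting gap to capacity in terms of classical $\chi^2$ divergences, for one-mode constellations with independent quadratures. We bound it directly with the classical mutual informations $I_t(Z)=I(Z;Z+\sqrt t\,G)$. A heterodyne receiver achieves $I_y(Z)$, so the Holevo bound gives $\chi(Z)\ge I_y(Z)$. Since $I_t$ is nonincreasing in $t$, the following is stronger.

**Corollary 13.** *For any channel $\Phi_{x,y}$, antidegradable or not, and any random vector $Z$ in $\mathbb C^n$ with $\mathbb E|Z|^2\le nE<\infty$,*

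$$
\chi(Z)\ge\frac1{y-x}\int_x^yI_t(Z)\,dt .
$$

*Equivalently,*

$$
n\,C(E)-\chi(Z)\le\frac1{y-x}\int_x^y\Big[n\ln\Big(1+\frac Et\Big)-I_t(Z)\Big]\,dt.
$$

*Proof.* Theorem 11 and (7) give $\Sigma_{\rho_Z}(x,y)\ge\int_x^yh(Z+\sqrt t\,G)\,dt$. We subtract the identity (8) for the vacuum and use $I_t(Z)=h(Z+\sqrt t\,G)-n\ln(et)$. This proves the first claim, and the second follows from (19). ∎

Thus, for every such input distribution, the quantum channel carries at least as much information as a classical Gaussian channel whose noise variance is common to the $n$ modes, uniform on $[x,y]$ and known to the receiver. For circularly symmetric Gaussian inputs the two carry the same information.

## IX. Conclusions

For inputs with finite average energy, the normalized output entropy is supermodular whenever the union of the two noise intervals is antidegradable (Theorem 6). For the quantum-limited attenuator this condition is necessary (Theorem 10). Up to transmissivity 1/2, the inequality transfers entropy bounds from an entanglement breaking channel to the attenuator, with no loss on thermal states (Corollary 7). Its iteration gives a Berezin–Lieb lower bound that is exact at every temperature (Theorem 11).

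Two questions remain open. The first is whether (1) holds for all inputs when $\eta>1/2$. The counterexamples of Theorem 10 require a small $x'$ and do not apply to it. The second is the exact range of validity of (13) for $x>0$.

## References

[1] A. S. Holevo, *Quantum Systems, Channels, Information*. De Gruyter, 2013.

[2] S. Guha, J. H. Shapiro, and B. I. Erkmen, "Classical capacity of bosonic broadcast communication and a minimum output entropy conjecture," *Phys. Rev. A* 76, 032303, 2007.

[3] G. De Palma, D. Trevisan, and V. Giovannetti, "Gaussian states minimize the output entropy of one-mode quantum Gaussian channels," *Phys. Rev. Lett.* 118, 160503, 2017.

[4] G. De Palma, "New lower bounds to the output entropy of multi-mode quantum Gaussian channels," *IEEE Trans. Inf. Theory* 65, 2019; arXiv:1805.12469.

[5] R. König and G. Smith, "The entropy power inequality for quantum systems," *IEEE Trans. Inf. Theory* 60, 1536, 2014.

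[6] G. De Palma, A. Mari, and V. Giovannetti, "A generalization of the entropy power inequality to bosonic quantum systems," *Nat. Photonics* 8, 958, 2014.

[7] OpenAI, "The entropy photon-number inequality," preprint, September 2026, github.com/openai/math.

[8] S. Beigi and H. Mehrabi, "From qubit tensorization to Gaussian optimizers in bosonic systems," arXiv:2610.28902.

[9] F. A. Berezin, "Covariant and contravariant symbols of operators," *Math. USSR Izv.* 6, 1117, 1972.

[10] E. H. Lieb, "The classical limit of quantum spin systems," *Commun. Math. Phys.* 31, 327, 1973.

[11] D. Petz, "Monotone metrics on matrix spaces," *Linear Algebra Appl.* 244, 81, 1996.

[12] A. Lesniewski and M. B. Ruskai, "Monotone Riemannian metrics and relative entropy on noncommutative probability spaces," *J. Math. Phys.* 40, 5702, 1999.

[13] N. Lupu-Gladstein, A. Hertz, K. Heshami, and A. Z. Goldberg, "Entanglement, loss, and quantumness: When balanced beam splitters are best," arXiv:2411.03423.

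[14] A. Winter, "Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints," *Commun. Math. Phys.* 347, 291, 2016.

[15] L. Lami, S. Khatri, G. Adesso, and M. M. Wilde, "Extendibility of bosonic Gaussian states," *Phys. Rev. Lett.* 123, 050501, 2019.

[16] I. Devetak, "The private classical capacity and quantum capacity of a quantum channel," *IEEE Trans. Inf. Theory* 51, 44, 2005.

[17] D. Kretschmann and R. F. Werner, "Tema con variazioni: quantum channel capacity," *New J. Phys.* 6, 26, 2004.

[18] V. Giovannetti, R. García-Patrón, N. J. Cerf, and A. S. Holevo, "Ultimate classical communication rates of quantum optical channels," *Nat. Photonics* 8, 796, 2014.

[19] F. Lacerda, J. M. Renes, and V. B. Scholz, "Coherent-state constellations and polar codes for thermal Gaussian channels," *Phys. Rev. A* 95, 062343, 2017; arXiv:1603.05970.
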